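\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\St}{\mathbf{S}}
\newcommand{\Co}{\mathbf{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ha}{\mathcal{H}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Optimal stopping with broken drift in several dimensions:\\ a logarithmic law of refraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discounted optimal stopping of Brownian motion in $\R^d$, $d\geq2$, whose drift jumps across a smooth hypersurface. Consider a point where the optimal boundary meets this hypersurface, the reward is smooth, and the costs of waiting on the two sides are positive and different. We prove that the two surfaces are tangent there, unless the stopping set has density zero. The tangency either has a power rate or follows an explicit logarithmic law. For almost every discounting parameter the logarithmic law holds at all such points if $d=2$, and outside a set of zero $(d-2)$-dimensional measure if $d\geq3$. In the planar version of the problem of Mordecki and Salminen, with a tilted linear reward, it holds for every sufficiently large discounting parameter. There it produces a bubble along a line, however small the upward jump of the drift.
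\end{abstract}

\section{Introduction}

{\bf 1.1 Motivation.}
Mordecki and Salminen \cite{MS} showed that a jump in the drift can by itself change the shape of a stopping set. They considered Brownian motion with drift $\mu_1\geq0$ below the origin and $\mu_2>\mu_1$ above it, and the reward $(1+x)^+$. If $\mu_2-\mu_1>1/2$, then for a bounded range of discounting parameters the continuation set has a bounded component, which they call a bubble.

On the line, the break and the optimal boundary consist of points, and typically they miss each other. In higher dimensions they are hypersurfaces and cannot be expected to do so. To understand what a broken drift does to a stopping set, one has to know how they meet. A natural guess is that the boundary is refracted like a ray of light, through an angle which is small when the jump is small. We show that this guess is wrong, and find the law which replaces it.

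\smallskip\noindent
{\bf 1.2 The diffusion and the optimal stopping problem.}
Let $d\geq2$, and let $\Sigma$ be a $C^2$ hypersurface, the \emph{break}, which divides $\R^d$ into open sets $D_1$ and $D_2$ lying on its two sides. Let $\mu_1,\mu_2$ be bounded $C^1$ vector fields on $\R^d$, put $\mu=\mu_i$ on $D_i$, and consider
$$
dX_t=\mu(X_t)\,dt+dW_t,\qquad L=\tfrac12\Delta+\mu\cdot\nabla .
$$
The reward $g\geq0$ is continuous, has polynomial growth, and is $C^3$ on the non-empty set $G=\{g>0\}$. These assumptions are in force throughout. For $r>0$ put
$$
V_r(x)=\sup_\tau\E_x\big[e^{-r\tau}g(X_\tau)\big].
$$
The stopping set is $\St(r)=\{V_r=g\}$, the continuation set is $\Co(r)=\{V_r>g\}$, and $\Gamma(r)$ is their common boundary. The \emph{cost of waiting} on side $i$ is
\begin{equation}\label{k}
k_i=rg-\tfrac12\Delta g-\mu_i\cdot\nabla g .
\end{equation}
We call $x\in\Gamma(r)\cap\Sigma$ a \emph{proper meeting point} if $k_1(x)$ and $k_2(x)$ are positive and different. They are different exactly when $(\mu_2-\mu_1)\cdot\nabla g\neq0$ at $x$. They are positive on any given compact subset of $G$ once $r$ is large.

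\smallskip\noindent
{\bf 1.3 References.}
For one-dimensional problems with discontinuous or singular drift see \cite{MS}, Alvarez and Salminen \cite{AS}, and Zervos et al.\ \cite{Z}. In several dimensions, De Angelis and Stabile \cite{DS} obtain Lipschitz boundaries by probabilistic methods when the coefficients are regular.

The function $V_r-g$ solves an obstacle problem $\Delta u=f\one_{\{u>0\}}$. For positive H\"older continuous $f$, Caffarelli \cite{C77,C98} proved that the free boundary is $C^1$ wherever $\{u=0\}$ has positive density. Blank \cite{B} extended this to Dini continuous $f$ and showed that the condition is sharp. Blank and Hao \cite{BH} obtained Reifenberg flatness for data of vanishing mean oscillation. A broken drift makes $f$ jump, so none of these results applies on $\Sigma$.

The closest work known to us is that of Armstrong \cite{A}, who found angle conditions for planar blow-ups when the conductivity jumps. Tangential contact with a fixed boundary carrying Dirichlet data is studied in \cite{SU,AMM}. Logarithmic rates occur in other free boundary problems, see \cite{ASW,SY}.

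We borrow several tools. The monotonicity formulas are those of Weiss \cite{W} and Monneau \cite{M03}. Following a projection on quadratic polynomials through the scales is an idea of Andersson, Shahgholian and Weiss \cite{ASW}, and the resulting dichotomy is of the kind used by Merle and Zaag \cite{MZ}. Proposition \ref{sing} adapts an argument of Figalli and Serra \cite{FS}. Removing exceptional points by varying a monotone parameter follows the strategy of \cite{M03} and of Figalli, Ros-Oton and Serra \cite{FRS}.

\smallskip\noindent
{\bf 1.4 Present study.}
We prove that at a proper meeting point $\Gamma(r)$ is tangent to $\Sigma$, unless $\St(r)$ has density zero there (Theorem \ref{tangent}). No lower bound on the size of the jump is needed.

Our main result, Theorem \ref{main}, describes the tangency. Place the point at the origin, label the sides so that $k_2<k_1$ there, and let the last coordinate axis be the normal pointing into $D_2$. Either the tangency has a power rate, or $\Co(r)$ is locally the region above a $C^1$ surface of the form
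\begin{equation}\label{law}
y_d=\frac{\pi}{k_1-k_2}\;\frac{k_1\,(e\cdot y)^--k_2\,(e\cdot y)^+}{\log(1/|y|)}
+O\Big(\frac{|y|}{\log^{9/8}(1/|y|)}\Big).
\end{equation}
Here $k_i=k_i(0)$, $e$ is a unit vector tangent to $\Sigma$, and $s^\pm=\max(\pm s,0)$. Apart from $e$, the leading term depends only on the ratio $k_1/k_2$. Such a boundary passes through the break, and it is not $C^{1,\beta}$ for any $\beta>0$.

As in \cite{MS}, we then let $r$ vary. For almost every $r$, the law \eqref{law} holds at all proper meeting points outside a set of zero Hausdorff measure $\Ha^{d-2}$, hence at all of them in the plane (Theorem \ref{generic}). Theorem \ref{plane} treats the planar version of the problem in \cite{MS}. Meeting points which are not proper are not classified in this paper.

Section \ref{prel} collects the tools. In Section \ref{broken} we find the possible limiting shapes at the break. Section \ref{refr} contains the proof of \eqref{law}, and Section \ref{disc} deals with the discounting parameter and the planar problem.

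\section{Preliminary results}\label{prel}

We write $x=(x',x_d)$ and $B_\rho=B_\rho(0)$, and $C$ denotes a constant which may change from line to line. Let $f$ be measurable with $0<\lambda\leq f\leq\Lambda$. A \emph{solution with right-hand side $f$} is a function $u\geq0$ which belongs to $W^{2,m}_{\rm loc}$ for all $m<\infty$ and satisfies $\Delta u=f\one_{\{u>0\}}$ a.e. The following facts are standard and need no continuity of $f$, see \cite{C98,B,PSU}.

\begin{proposition}\label{basic}
Let $u$ be a solution in $B_{2\rho}(y)$.
\begin{description}
\item{(i)} If $u(y)=0$, then $\rho^{-2}u(y+\rho\,\cdot)$ is bounded in $C^{1,1/2}(B_1)$ by a constant depending only on $d$ and $\Lambda$. For this, $u\geq0$ and $|\Delta u|\leq\Lambda$ suffice.
\item{(ii)} If $y$ is in the closure of $\{u>0\}$, then $\sup_{B_\rho(y)}u\geq\lambda\rho^2/(2d)$.
\item{(iii)} Let $u_n$ be solutions with right-hand sides $f_n\to f$ in $L^1_{\rm loc}$, and let $u_n\to v$ locally uniformly. Then $v$ is a solution with right-hand side $f$, $u_n\to v$ in $C^1_{\rm loc}$, and $\one_{\{u_n>0\}}\to\one_{\{v>0\}}$ in $L^1_{\rm loc}$. On each compact subset of the interior of $\{v=0\}$, $u_n$ vanishes for large $n$.
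\end{description}
\end{proposition}

Away from the break we use Caffarelli's theorem on flat free boundaries. For H\"older right-hand sides see \cite{B,M09}.

\begin{theorem}\label{caff}
Let $u_n$ be solutions in $B_1$ with $0\in\partial\{u_n>0\}$. Assume that their right-hand sides tend in $C^{1/2}(B_1)$ to a constant $p>0$, and that $u_n\to p(x_d^+)^2/2$ uniformly. Then, in a fixed neighbourhood of $0$ and for large $n$, $\{u_n>0\}$ is the region above the graph of a $C^1$ function, and these functions tend to $0$ in $C^1$.
\end{theorem}

We also need Hopf's lemma in the following form.

\begin{proposition}\label{hopf}
Let $\Omega$ be a bounded $C^{1,\beta}$ domain, $0<\beta<1$. There is $c>0$ such that every non-negative $z\in W^{2,d}_{\rm loc}(\Omega)\cap C(\overline\Omega)$ with $(L-r)z\leq-\delta\leq0$ satisfies $z\geq c\,\delta\dist(\cdot,\partial\Omega)$.
\end{proposition}
\begin{proof}
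Let $\varrho$ be a regularized distance \cite{L}. It is comparable to $\dist(\cdot,\partial\Omega)$, its gradient is bounded and stays away from zero near $\partial\Omega$, and $|D^2\varrho|\leq C\varrho^{\beta-1}$. Hence $(L-r)(\varrho+\varrho^{1+\beta/2})$ is positive near $\partial\Omega$ and bounded below on $\Omega$. The maximum principle gives the claim.
\end{proof}

Fix a smooth, radial, radially non-increasing function $\chi\geq0$ which equals $1$ near $0$ and has support in $B_{1/4}$. Define $\kappa$ by $\nabla\chi=-\kappa x$. For any function $v$ write $\dot v=x\cdot\nabla v-2v$.

\begin{proposition}\label{proj}
If $v\in H^1(B_1)$ and $Y$ is a harmonic quadratic form, then
$\int\dot v\,\kappa Y\,dx=\langle\Delta v,\chi Y\rangle$.
\end{proposition}
\begin{proof}
Let primes denote derivatives in $t=|x|$. After integration by parts, the left side is $-\int v\,(t\kappa'+(d+4)\kappa)Y$ and the right side is $\int v\,(\chi''+(d+3)\chi'/t)Y$. These agree because $\kappa=-\chi'/t$.
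\end{proof}

\section{Brownian motion with broken drift near the break}\label{broken}

By the variational theory of optimal stopping \cite[Chapter 3]{BL}, $V_r$ is continuous and belongs to $W^{2,m}_{\rm loc}(G)$ for all $m<\infty$. Moreover $(L-r)V_r\leq0$ a.e.\ in $G$, with equality on $\Co(r)$. Since $V_r>0$, we have $\St(r)\subset G$. Thus $u=V_r-g$ satisfies in $G$
\begin{equation}\label{obst}
\Delta u=f\one_{\{u>0\}},\qquad f=f_i:=2(k_i+ru-\mu_i\cdot\nabla u)\ \text{ on }D_i .
\end{equation}
The functions $f_i$ are locally $C^{1/2}$, and $f_i=2k_i$ on $\St(r)$.

\begin{remark}
At every $x\in\Gamma(r)\cap\Sigma$ we have $k_i(x)\geq0$. Otherwise Proposition \ref{hopf}, applied to $u$ in a small ball in $D_i$ touching $x$, would contradict $\nabla u(x)=0$. So the positivity required of a proper meeting point excludes only the case $\min_ik_i(x)=0$. In \cite{MS} that case corresponds to $r=\mu_2$, where the bubble closes.
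\end{remark}

Let $0$ be a proper meeting point, and write $\Gamma=\Gamma(r)$. Near $0$, $u$ is a solution in the sense of Section \ref{prel}. For $z\in\Sigma$ near $0$, the tangent space of $\Sigma$ at $z$ bounds two half-spaces. Let $f^z$ be equal to $f_i(z)$ on the one corresponding to $D_i$. Since $\Sigma$ is $C^2$,
\begin{equation}\label{err}
\|f(z+\rho\,\cdot)-f^z\|_{L^d(B_1)}\leq C\rho^{1/d}.
\end{equation}
Choose coordinates in which $f^0=p$ on $\{x_d>0\}$ and $f^0=q$ on $\{x_d<0\}$. Then $\{p,q\}=\{2k_1(0),2k_2(0)\}$ and $p\neq q$. Put
$$
Q_+=\tfrac p2(x_d^+)^2,\qquad Q_-=\tfrac q2(x_d^-)^2,\qquad Q=Q_++Q_- .
$$
Let $\mathcal P$ be the set of non-negative functions $Q+H$, where $H$ is a harmonic quadratic form.

\begin{proposition}\label{class}
Let $v\not\equiv0$ be a solution in $\R^d$ with right-hand side $f^0$, homogeneous of degree two. Then $v=Q_+$, $v=Q_-$, or $v\in\mathcal P$.
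\end{proposition}
\begin{proof}
If $\{v=0\}$ is a null set, then $v-Q$ is harmonic and $v\in\mathcal P$. Assume that $\{v=0\}$ has positive measure.

For $e\perp e_d$, the function $w=\partial_ev$ is continuous, homogeneous of degree one, and harmonic in $\{v>0\}\supset\{w\neq0\}$. If $w^+\not\equiv0$, its Rayleigh quotient on the unit sphere is $d-1$, the first Dirichlet eigenvalue of a hemisphere. Caps minimize this eigenvalue among sets of given measure \cite{FH}, so $\{w>0\}$ fills at least half of the sphere. The same applies to $w^-$. As $w=0$ on $\{v=0\}$, it follows that $w$ does not change sign. The linear space $\{\partial_ev\colon e\perp e_d\}$ therefore has no non-zero element with mean zero on the sphere, and its dimension is at most one. After a rotation in $x'$, $v$ depends only on $(x_1,x_d)$.

In polar coordinates in this plane write $v=t^2\phi(\theta)$. Let $(\alpha_1,\alpha_2)$ be a component of $\{\phi>0\}$, so that $\alpha_2-\alpha_1<2\pi$. On this arc $\phi''+4\phi=f^0$, and $\phi=\phi'=0$ at its ends. Hence $\int_{\alpha_1}^{\alpha_2}f^0e^{2i\theta}d\theta=0$. Since $f^0$ jumps only where $e^{2i\theta}=1$, this reads
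\begin{equation}\label{snell}
f^0(\alpha_1+)\,(e^{2i\alpha_1}-1)=f^0(\alpha_2-)\,(e^{2i\alpha_2}-1).
\end{equation}
The circles $\{p(e^{i\theta}-1)\}$ and $\{q(e^{i\theta}-1)\}$ meet only at $0$. If $\alpha_1$ is not a multiple of $\pi$, then \eqref{snell} forces both $f^0(\alpha_1)=f^0(\alpha_2)$ and $\alpha_2=\alpha_1+\pi$, which is impossible. So both ends are multiples of $\pi$, and the differential equation gives $v=Q$ on the corresponding half-space. Since $\{v=0\}$ has positive measure, $v$ vanishes on the other one.
\end{proof}

Put $u_{z,\rho}=\rho^{-2}u(z+\rho\,\cdot)$ and $u_\rho=u_{0,\rho}$. For $z\in\Sigma$ consider the Weiss energy
$$
E_z(\rho)=\mathcal E_z(u_{z,\rho}),\qquad
\mathcal E_z(v)=\int_{B_1}\big(|\nabla v|^2+2f^zv\big)-2\int_{\partial B_1}v^2 .
$$
For $v=u_{z,\rho}$ we have $\rho\,\partial_\rho v=\dot v$, and $\dot v=0$ on $\{v=0\}$. Integration by parts gives
\begin{equation}\label{weiss}
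\rho E_z'(\rho)=2\int_{\partial B_1}\dot v^2+2\int_{B_1}\big(f^z-f(z+\rho\,\cdot)\big)\dot v .
\end{equation}
By \eqref{err} and Proposition \ref{basic}(i), $E_z(\rho)+C\rho^{1/d}$ is non-decreasing for small $\rho\geq\dist(z,\Gamma)$.

In particular $E_0(0+)$ exists, and by \eqref{weiss} every subsequential limit $v$ of $u_\rho$ as $\rho\to0$ is homogeneous of degree two. It is non-zero by Proposition \ref{basic}(ii). For a homogeneous solution, $\mathcal E_0(v)=\int_{B_1}f^0v$. A harmonic quadratic form has integral zero over each half-ball. So, with $\omega_d=\frac12\int_{B_1}(x_d^+)^2$,
\begin{equation}\label{levels}
\mathcal E_0(Q_+)=\omega_dp^2,\qquad\mathcal E_0(Q_-)=\omega_dq^2,\qquad
\mathcal E_0=\omega_d(p^2+q^2)\ \text{ on }\mathcal P .
\end{equation}
These three values are distinct. The lowest one is rigid in the following sense.

\begin{proposition}\label{rigid}
Let $p<q$, and let $v\not\equiv0$ be a solution in $\R^d$ with right-hand side $f^0$ and at most quadratic growth. Put $v_R=R^{-2}v(R\,\cdot)$. If $\mathcal E_0(v_R)\leq\omega_dp^2$ for all large $R$, then $v$ is a non-decreasing function of $x_d$ alone.
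\end{proposition}
\begin{proof}
For $v$, formula \eqref{weiss} holds without the last term. The limits of $v_R$ as $R\to\infty$ are thus non-zero homogeneous solutions, and \eqref{levels} gives $v_R\to Q_+$ in $C^1_{\rm loc}$.

We now use Caffarelli's argument for directional monotonicity. Let $e=(e',1)$ and $\psi=\partial_ev_R-v_R$. Since $\partial_eQ_+\geq Q_+$ in $B_1$, we have $\psi>-p/(8d)$ in $B_1$ for large $R$. Because $p<q$, the distribution $\partial_ef^0$ is non-positive, so $\Delta\psi\leq-p$ in $\{v_R>0\}$. For $y\in B_{1/2}\cap\{v_R>0\}$, the function $\psi+p|x-y|^2/(2d)$ is superharmonic in $\{v_R>0\}\cap B_{1/2}(y)$ and non-negative on the boundary of this set. Hence $\psi(y)\geq0$. Letting $R\to\infty$ gives $\partial_ev\geq0$ everywhere. As $e'$ is arbitrary, the claim follows.
\end{proof}

\begin{theorem}\label{tangent}
Let $0$ be a proper meeting point, with coordinates such that $p<q$. As $\rho\to0$, exactly one of the following holds:
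\begin{description}
\item{(i)} $u_\rho\to Q_+$;
\item{(ii)} $u_\rho\to Q_-$;
\item{(iii)} all limits of $u_\rho$ belong to $\mathcal P$, and $\St(r)$ has Lebesgue density zero at $0$.
\end{description}
In cases (i) and (ii), $\St(r)$ has density $1/2$ at $0$, and $y_d=o(|y|)$ for $y\in\Gamma$. In case (i), $\Co(r)$ is near $0$ the region above a $C^1$ graph, and all nearby points of $\Gamma\cap\Sigma$ are of type (i).
\end{theorem}
\begin{proof}
Everything except the last sentence follows from Proposition \ref{class}, \eqref{levels} and Proposition \ref{basic}(iii). Assume (i).

Let $y_n\in\Gamma$, $y_n\to0$ and $\rho_n\to0$. Let $z_n\in\Sigma$ be nearest to $y_n$, and put $\delta_n=|y_n-z_n|$. Suppose first that $\delta_n/\rho_n$ is bounded. Along a subsequence, $u_{z_n,\rho_n}$ tends to a solution $v\not\equiv0$ in $\R^d$ with right-hand side $f^0$ and at most quadratic growth. For large $R$ and small $\rho$,
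$$
\mathcal E_0(v_R)=\lim_nE_{z_n}(R\rho_n)\leq\lim_nE_{z_n}(\rho)+C\rho^{1/d}=E_0(\rho)+C\rho^{1/d}.
$$
Letting $\rho\to0$, we see that Proposition \ref{rigid} applies. So every limit of $u_{y_n,\rho_n}$ is a non-decreasing function of $x_d$. Its free boundary contains $0$, hence it is positive exactly on $\{x_d>0\}$. Taking $y_n\in\Sigma$ gives in particular
\begin{equation}\label{joint}
u_{z,\rho}\to Q_+\quad\text{as }(z,\rho)\to(0,0),\ z\in\Gamma\cap\Sigma .
\end{equation}
If $\delta_n>0$, we may also take $\rho_n=\delta_n$. As $B_{\delta_n}(y_n)$ does not meet $\Sigma$, Theorem \ref{caff} applies to $u_{y_n,\delta_n}$ along subsequences. Thus, in a ball around $y_n$ of radius comparable to $\delta_n$, $\Gamma$ is a $C^1$ graph with gradient tending to $0$. This covers the scales $\rho_n=o(\delta_n)$.

Together the two cases prove the following. For each $\eta>0$, all $y\in\Gamma$ close to $0$ and all small $\rho$, we have in $B_\rho(y)$
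$$
u>0\ \text{ if }x_d-y_d>\eta\rho,\qquad u=0\ \text{ if }x_d-y_d<-\eta\rho .
$$
So $\Co(r)$ is locally the region above the graph of a function whose Lipschitz constant on $\{|x'|<\rho\}$ tends to $0$ with $\rho$. That is, the function is strictly differentiable at $0$.

At a nearby point of $\Gamma\cap\Sigma$, $\Co(r)$ contains a truncated cone around $e_d$ and $\St(r)$ contains one around $-e_d$. Such a point is therefore of type (i), and the same argument gives strict differentiability there. At nearby points off $\Sigma$ the graph is $C^1$, as seen above. A function which is strictly differentiable at every point is $C^1$.
\end{proof}

\section{The law of refraction}\label{refr}

In this section $p\neq q$ are in either order. For $s\in\R$ put
$$
h(s)=\frac{s^-}p-\frac{s^+}q .
$$
Let $\Phi_s$ be the solution with right-hand side $f^0$ which depends only on $x_d$ and is positive exactly for $x_d>h(s)$. Integrating twice, we find
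\begin{equation}\label{Phi}
|\Phi_s-Q_+-s\,x_d^+|\leq Cs^2,\qquad\ell^{-2}\Phi_s(\ell\,\cdot)=\Phi_{s/\ell}.
\end{equation}
The next two propositions locate the free boundary of a solution close to one of these. Their constants depend only on $d,\lambda,\Lambda$.

\begin{proposition}\label{flat}
Let $v$ be a solution in $B_1$ with right-hand side $f$. Assume that $|v-\Phi_s|\leq\eta$ and $\|f-f^0\|_{L^d(B_1)}\leq\eta^2$, with $\eta$ small. Then in $B_{3/4}$
$$
v>0\ \text{ if }x_d>h(s)+C\eta^{7/8},\qquad v=0\ \text{ if }x_d<h(s)-C\eta^{7/8}.
$$
\end{proposition}
\begin{proof}
Put $t=x_d-h(s)$. Let $\Delta\zeta=-|f-f^0|$ in $B_1$ with zero boundary values, so that $0\leq\zeta\leq C\eta^2$. Where $v>\Phi_s$ we have $\Delta(v-\Phi_s)\geq f-f^0$, and symmetrically where $v<\Phi_s$. Hence both functions $(v-\Phi_s)^\pm-\zeta$ are subharmonic.

Comparison with harmonic functions in half-balls gives the following estimate. If a subharmonic function is at most $\eta$ in $B_R$ and non-positive in $B_R\cap\{t\leq-\omega\}$, then it is at most $C\eta(t+\omega)^+$ in $B_{R'}$ for $R'<R$, with $C$ depending on $R-R'$.

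With $\omega=0$ this yields $\Phi_s-v\leq C\eta t^++C\eta^2$ in $B_{3/4}$. Since $\Phi_s\geq\lambda(t^+)^2/2$, we get $v>0$ for $t>C\eta$.

Next, $v\leq\eta$ on $\{t\leq0\}$. By Proposition \ref{basic}(ii), $v=0$ in $B_{15/16}\cap\{t\leq-C\eta^{1/2}\}$. Suppose that $v=0$ in $B_R\cap\{t\leq-\omega\}$ for some small $\omega\geq\eta$. The estimate gives $v\leq C\eta\omega$ in $B_{R'}\cap\{t\leq0\}$. By Proposition \ref{basic}(ii) again, $v=0$ for $t\leq-C(\eta\omega)^{1/2}$ in a slightly smaller ball. Two such steps improve $\eta^{1/2}$ to $\eta^{3/4}$ and then to $\eta^{7/8}$.
\end{proof}

\begin{proposition}\label{lin}
Let $v$ be a solution in $B_1$ with right-hand side $f$. Assume that $|v-Q_+|\leq\varepsilon$ and $\|f-f^0\|_{L^d(B_1)}\leq\varepsilon^3$, with $\varepsilon$ small. There is a harmonic function $w$ in $B_{1/2}$, odd in $x_d$, such that $|w|\leq\varepsilon$ and
\begin{equation}\label{lin1}
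|v-Q_+-w\one_{\{x_d>0\}}|\leq C\varepsilon^{7/4}\quad\text{in }B_{1/2}.
\end{equation}
With $s(x')=\partial_dw(x',0)$, we have in $B_{1/4}$
\begin{equation}\label{lin2}
v>0\ \text{ if }x_d>h(s(x'))+C\varepsilon^{9/8},\qquad
v=0\ \text{ if }x_d<h(s(x'))-C\varepsilon^{9/8}.
\end{equation}
\end{proposition}
\begin{proof}
Apply Proposition \ref{flat} with $s=0$. In $B_{3/4}$, $v$ is positive above and zero below the strip $|x_d|\leq\omega:=C\varepsilon^{7/8}$. By Proposition \ref{basic}(i), $v\leq C\omega^2$ in $B_{1/2}\cap\{x_d\leq0\}$.

Let $w$ be the bounded harmonic function in the upper half of $B_{1/2}$ which equals $v-Q_+$ on the curved boundary and $0$ on the flat one. Extend it by odd reflection. On the half-ball, $v-Q_+-w$ has boundary values $O(\omega^2)$, and its Laplacian is bounded in absolute value by $p\one_{\{x_d\leq\omega\}}+|f-f^0|$. The first term contributes at most $p\omega^2/2$, by comparison with $\frac p2\big(\omega^2-((\omega-x_d)^+)^2\big)$. The second contributes $O(\varepsilon^3)$. This proves \eqref{lin1}.

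Fix $|x_0'|\leq1/4$, and put $s=s(x_0')$ and $\ell=\varepsilon^{1/2}$. Then $|s|\leq C\varepsilon$, and $|w-sx_d|\leq C\varepsilon\ell^2$ in $B_\ell((x_0',0))$. By \eqref{Phi} and \eqref{lin1}, $|v-\Phi_s|\leq C\varepsilon^{7/4}$ in this ball. After rescaling it to $B_1$, Proposition \ref{flat} applies with $\eta=C\varepsilon^{3/4}$, since $\varepsilon^3/\ell\leq\eta^2$. It locates the free boundary with an error
$$
C\ell\eta^{7/8}\leq C\varepsilon^{37/32}\leq C\varepsilon^{9/8}.
$$
This gives \eqref{lin2} at $(x_0',x_d)$ for $|x_d|<3\ell/4$. Larger $|x_d|$ are outside the strip, where the claim is already known.
\end{proof}

\begin{definition}
Let $0$ be a proper meeting point, with $k_2(0)<k_1(0)$ and with $e_d$ the normal pointing into $D_2$. It is a \emph{logarithmic crossing} if $\Co(r)$ is near $0$ the region above a $C^1$ graph whose points satisfy \eqref{law} for some unit vector $e\perp e_d$.
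\end{definition}

We can now prove the main result.

\begin{theorem}\label{main}
Let $0$ be a proper meeting point, with labels and coordinates as in the definition. Exactly one of the following holds.
\begin{description}
\item{(a)} The point is a logarithmic crossing.
\item{(b)} For one choice of the sign, some $K$ and $\beta=1/(8d)$, near $0$ the set $\Co(r)$ contains $\{\pm y_d>K|y|^{1+\beta}\}$ and $\St(r)$ contains $\{\pm y_d<-K|y|^{1+\beta}\}$.
\item{(c)} $\St(r)$ has density zero at $0$.
\end{description}
In case (a), $\Gamma(r)\cap\Sigma$ is near $0$ a $C^1$ manifold of dimension $d-2$ consisting of logarithmic crossings, and
\begin{equation}\label{value}
V_r(y)-g(y)=k_2(y_d^+)^2+\frac{2\pi k_1k_2}{k_1-k_2}\,\frac{(e\cdot y)\,y_d^+}{\log(1/|y|)}
+O\Big(\frac{|y|^2}{\log^{9/8}(1/|y|)}\Big).
\end{equation}
\end{theorem}

\begin{proof}
The cases clearly exclude each other. Assume that (c) fails. By Theorem \ref{tangent}, after reversing $e_d$ if necessary, $u_\rho\to Q_+$. Here $p<q$ in case (i) of that theorem, and $p>q$ in case (ii).

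\smallskip\noindent\emph{Step 1: the tilt.}
Define a linear map, bounded from $L^\infty(B_1)$ to $\R^{d-1}$, by
$$
\Pi v=\frac1N\int v\,\kappa\,x'x_d\,dx,\qquad N=\int_{\{x_d>0\}}\chi\,x_1^2\,dx .
$$
By symmetry $\Pi Q_+=0$. Since $\kappa x_d=-\partial_d\chi$, integration by parts gives $\Pi\big((a\cdot x')x_d^+\big)=a$. With $\gamma=1/(4d)$, put
$$
a(\rho)=\Pi u_\rho,\qquad
b(\rho)=\|u_\rho-Q_+-(a(\rho)\cdot x')x_d^+\|_{L^\infty(B_1)}+\rho^\gamma,
$$
and $\varepsilon=|a|+b$. Then $\varepsilon(\rho)\to0$. By \eqref{err}, Proposition \ref{lin} applies to $u_\rho$ with this $\varepsilon$ when $\rho$ is small. The odd harmonic function $w-(a\cdot x')x_d$ is bounded by $b-\rho^\gamma+C\varepsilon^{7/4}$ in $B_{1/2}$. Therefore
\begin{equation}\label{slope}
s(x')=a\cdot x'+O(b+\varepsilon^{7/4}),\qquad|x'|\leq1/4 .
\end{equation}

\noindent\emph{Step 2: a differential equation for the tilt.}
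By Proposition \ref{proj} for $u_\rho-Q_+$, and by \eqref{err},
$$
N\rho\,a'(\rho)=\int f^0\big(\one_{\{u_\rho>0\}}-\one_{\{x_d>0\}}\big)\chi\,x'x_d\,dx+O(\varepsilon^3).
$$
By \eqref{lin2} the integrand vanishes unless $|x_d|\leq C\varepsilon$. We may thus replace $\{u_\rho>0\}$ by $\{x_d>h(s(x'))\}$, and $\chi(x)$ by $\chi(x',0)$, with an error $O(\varepsilon^{17/8})$. Integrating in $x_d$ gives
$$
N\rho\,a'(\rho)=-\int_{\R^{d-1}}\chi(x',0)\,x'\Big(\frac{(s^+)^2}{2q}+\frac{(s^-)^2}{2p}\Big)dx'+O(\varepsilon^{17/8}).
$$
Insert \eqref{slope}. By rotational symmetry the main term becomes
$$
\Big(\frac1{2p}-\frac1{2q}\Big)I\,|a|a,\qquad I=\int_{\R^{d-1}}\chi(x',0)(x_1^+)^3dx'.
$$
Polar coordinates in the $(x_1,x_d)$-plane show that $N=\pi I/2$. Hence
\begin{equation}\label{ode}
\rho\,a'(\rho)=c\,|a|a+O(\varepsilon b+\varepsilon^{17/8}),\qquad
c=\frac1\pi\Big(\frac1p-\frac1q\Big)\neq0 .
\end{equation}

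\noindent\emph{Step 3: the remainder.}
Since $0\in\Gamma$, \eqref{lin2} gives $|s(0)|\leq C\varepsilon^{9/8}$. Taylor's formula for $w-(a\cdot x')x_d$ gives, for some vector $\tilde a$,
$$
w=s(0)x_d+(\tilde a\cdot x')x_d+O\big((b-\rho^\gamma+\varepsilon^{7/4})|x|^3\big).
$$
So for $\theta\leq1/4$, the function $u_{\theta\rho}$ differs from $Q_++(\tilde a\cdot x')x_d^+$ in $B_1$ by at most $C\theta(b-\rho^\gamma)+C\theta^{-2}\varepsilon^{9/8}$. As $\Pi$ is bounded, the same holds with $a(\theta\rho)$ in place of $\tilde a$ and a larger $C$.

Fix $\theta$ with $C\theta\leq\theta^\gamma$, and let $a_n,b_n,\varepsilon_n$ be the values at $\rho=\theta^n$. Then
\begin{equation}\label{rec1}
b_{n+1}\leq\theta^\gamma b_n+C\varepsilon_n^{9/8}.
\end{equation}
Moreover, for $\theta^{n+1}\leq\rho\leq\theta^n$,
\begin{equation}\label{rec2}
b(\rho)\leq Cb_n,\qquad\varepsilon(\rho)\leq C\varepsilon_n,\qquad|a(\rho)-a_n|\leq C\varepsilon_n^2 .
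\end{equation}
The first two bounds hold because $Q_++(a_n\cdot x')x_d^+$ is homogeneous and $\Pi$ is bounded. The third then follows from \eqref{ode}.

\smallskip\noindent\emph{Step 4: the dichotomy.}
Suppose that $|a_n|\leq b_n$ for all large $n$. Then \eqref{rec1} gives $b_{n+1}\leq\theta^{\gamma/2}b_n$ eventually, so $\varepsilon(\rho)\leq C\rho^{\gamma/2}$. Now \eqref{lin2}, with $\rho=8|y|$, gives (b).

Otherwise, given a small $\varepsilon_*>0$, we can choose $n_0$ such that
\begin{equation}\label{start}
b_{n_0}<|a_{n_0}|,\qquad\varepsilon_n\leq\varepsilon_*\ \text{ for all }n\geq n_0 .
\end{equation}
If $n\geq n_0$ and $b_n<|a_n|$, then \eqref{rec1} and \eqref{rec2} give
$$
b_{n+1}\leq(\theta^\gamma+C\varepsilon_*^{1/8})|a_n|,\qquad|a_{n+1}|\geq(1-C\varepsilon_*)|a_n| .
$$
For $\varepsilon_*$ small enough it follows that $b_n<|a_n|$ for all $n\geq n_0$. The ratios $J_n=b_n/|a_n|^{9/8}$ then satisfy
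$$
J_{n+1}\leq(1-C\varepsilon_*)^{-9/8}(\theta^\gamma J_n+C),
$$
so they are bounded. Thus $0<b\leq C|a|^{9/8}$ for all small $\rho$. In the variable $t=\log(1/\rho)$, equation \eqref{ode} yields
\begin{equation}\label{ode2}
\frac d{dt}\frac1{|a|}=c+O(|a|^{1/8}),\qquad\frac d{dt}\frac a{|a|}=O(|a|^{9/8}).
\end{equation}
Since $a\to0$ and $c\neq0$, the first equation forces $c>0$. So $p=2k_2$ and $q=2k_1$, and we are in case (i) of Theorem \ref{tangent}. In particular $\Gamma$ is a $C^1$ graph near $0$.

The first equation also gives $|a|\leq C/t$, and then $1/|a|=ct+O(t^{7/8})$. The right side of the second is therefore integrable, and $a/|a|=e+O(t^{-1/8})$ for a unit vector $e$. We have proved
\begin{equation}\label{asym}
a=\frac e{ct}+O(t^{-9/8}),\qquad b=O(t^{-9/8}),\qquad\frac1c=\frac{2\pi k_1k_2}{k_1-k_2}.
\end{equation}
This gives \eqref{value}. Inserting \eqref{asym} in \eqref{slope} and \eqref{lin2}, with $\rho=8|y|$, gives \eqref{law}. So (a) holds.

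\smallskip\noindent\emph{Step 5: nearby points.}
Assume (a). Repeat the construction at the points $z\in\Gamma\cap\Sigma$ near $0$, in frames depending continuously on $z$. They are of type (i). By \eqref{joint} and continuity at the fixed scale $\theta^{n_0}$, condition \eqref{start} holds with one $n_0$ for all $z$ close to $0$, and $|a_{n_0}|$ is bounded below. So the constants in \eqref{ode2} are uniform in $z$. By \eqref{joint} again, after shrinking the neighbourhood, the first error in \eqref{ode2} is at most $c/2$ from some common time on. Hence \eqref{asym} and \eqref{law} hold uniformly in $z$, and $e(z)$ is continuous, being a uniform limit of continuous functions.

Let $\nu(z)$ be the normal to $\Sigma$. For $y,z\in\Gamma\cap\Sigma$ we have $\nu(z)\cdot(y-z)=O(|y-z|^2)$. Then \eqref{law} at $z$ gives $e(z)\cdot(y-z)=o(|y-z|)$ uniformly. So near $0$, $\Gamma\cap\Sigma$ is a Lipschitz graph over a subset of $T=\{e(0),\nu(0)\}^\perp$, with continuously varying tangent spaces $\{e(z),\nu(z)\}^\perp$.

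This subset is a neighbourhood of $0$ in $T$. Indeed, fix a small $\ell>0$. By \eqref{law}, for small $x''\in T$ the point of $\Sigma$ over $x''+\ell e(0)$ lies in $\Co(r)$, and the one over $x''-\ell e(0)$ lies in $\St(r)$. The curve in $\Sigma$ over the segment between them meets $\Gamma$. Hence $\Gamma\cap\Sigma$ is a $C^1$ manifold of dimension $d-2$ near $0$.
\end{proof}

\begin{remark}
The proofs of Theorems \ref{tangent} and \ref{main} use only equation \eqref{obst}, with $f$ positive, piecewise $C^{1/2}$, and jumping across a $C^2$ hypersurface. Both theorems therefore hold for every obstacle problem of this kind, with $k_i=f_i(0)/2$.
\end{remark}

\section{Dependence on the discounting parameter}\label{disc}

We show that cases (b) and (c) are exceptional. For this we need more information about (c). As before, $\gamma=1/(4d)$.

\begin{proposition}\label{sing}
Let $0$ be a proper meeting point at which $\St(r)$ has density zero. Then $u_\rho$ converges to a single $P\in\mathcal P$. If $P$ vanishes on $\{x_d=0\}$, then $P=Q$, and near $0$ the set $\Co(r)$ contains $\{|y_d|>K|y|^{1+\beta}\}$ for some $K,\beta>0$.
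\end{proposition}
\begin{proof}
Put $F(\rho)=E_0(\rho)-E_0(0+)\geq-C\rho^{1/d}$. For $P\in\mathcal P$ let $v=u_\rho-P$ and $M_P(\rho)=\int_{\partial B_1}v^2$. Using $\Delta P=f^0$ and \eqref{levels}, we obtain
\begin{equation}\label{F}
F(\rho)=\int_{B_1}|\nabla v|^2-2M_P(\rho),\qquad
\rho M_P'(\rho)=2F(\rho)+2\int_{B_1}v\Delta v .
\end{equation}
On $\{u_\rho=0\}$ we have $v\Delta v=Pf^0\geq0$ a.e., and elsewhere $\Delta v=f(\rho\,\cdot)-f^0$. Therefore
\begin{equation}\label{monn}
\rho M_P'(\rho)\geq2F(\rho)^+-C\rho^{1/d}.
\end{equation}
So $M_P(0+)$ exists. Taking for $P$ a subsequential limit of $u_\rho$ proves convergence.

If $P=Q+H$ vanishes on $\{x_d=0\}$, then $H=(a\cdot x')x_d$, and $P\geq0$ forces $a=0$. Assume then that $u_\rho\to Q$, and write $M=M_Q$. We claim that
\begin{equation}\label{gap}
M(\rho)\leq C\big(F(\rho)^++\rho^\gamma\big)\quad\text{for small }\rho .
\end{equation}
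Suppose not. Take $\rho_n\to0$ with $F(\rho_n)^++\rho_n^\gamma=o(\sigma_n^2)$, where $\sigma_n^2=M(\rho_n)$, and put $w_n=(u_{\rho_n}-Q)/\sigma_n$. By \eqref{F}, a subsequence converges weakly in $H^1(B_1)$ to some $w$ with $\int_{\partial B_1}w^2=1$. The trace of $w$ on $\{x_d=0\}$ is non-negative.

Integrating \eqref{weiss} over $(0,\rho_n)$ shows that $\dot w_n\to0$ in $L^2(B_1)$. So $w$ is homogeneous of degree two. By \eqref{err}, $-\Delta w$ is a non-negative measure. It is carried by $\{x_d=0\}$, because $u_{\rho_n}$ is eventually positive on compact sets off this plane. The harmonic form $Y=|x'|^2-(d-1)x_d^2$ is positive on the plane except at $0$, and Proposition \ref{proj} gives $\langle\Delta w,\chi Y\rangle=0$. By homogeneity $\Delta w=0$, so $w$ is a harmonic quadratic form.

For $\delta>0$, the form $H=w+\delta Y$ is positive definite on $\{x_d=0\}$. Hence $\tilde P=Q+tH\in\mathcal P$ for some $t>0$. By \eqref{monn} for $\tilde P$,
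$$
\int_{\partial B_1}(\sigma_nw_n-tH)^2\geq t^2\int_{\partial B_1}H^2-C\rho_n^{1/d}.
$$
Expanding, dividing by $\sigma_n$ and letting $n\to\infty$, we get $\int_{\partial B_1}wH\leq0$. As $\delta\to0$ this gives $w=0$, a contradiction. So \eqref{gap} holds.

By \eqref{monn} and \eqref{gap}, $\tilde M=M+\rho^\gamma$ satisfies $\rho\tilde M'\geq\tilde M/C$ for small $\rho$. Thus $M$ is bounded by a multiple of a positive power of $\rho$. Finally $\Delta(Q-u_\rho)\geq f^0-f(\rho\,\cdot)$, so $Q-u_\rho\leq C(M^{1/2}+\rho^{1/d})$ in $B_{1/2}$. This gives the stated inclusion.
\end{proof}

\begin{theorem}\label{generic}
For Lebesgue almost every $r>0$, the proper meeting points which are not logarithmic crossings form a set of zero $\Ha^{d-2}$ measure. In particular, if $d=2$, then for almost every $r$ all proper meeting points are logarithmic crossings.
\end{theorem}
\begin{proof}
It suffices to consider $r\in[R,2R]$ and a compact part of one coordinate chart of $\Sigma$. As in \cite[Proposition 1]{MS}, $r'\leq r$ implies $V_{r'}\geq V_r$ and $\St(r')\subset\St(r)$.

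By Theorem \ref{main} and Proposition \ref{sing}, the points in question form two sets. The set $Z_1(r)$ consists of the points of type (b) and those with limit $Q$. The set $Z_2(r)$ consists of the points with a limit $P\in\mathcal P$ which does not vanish identically on the tangent plane.

\smallskip\noindent\emph{The set $Z_1$.}
Let $x\in Z_1(r)$, placed at the origin. For a suitable orientation and some $\beta\in(0,1)$, the set $\Co(r)$ contains a bounded $C^{1,\beta}$ domain $\Omega$ with $\overline\Omega\subset G$ which coincides with $\{y_d>K|y'|^{1+\beta}\}$ near $0$. Let $R\leq r'\leq r$. In $\Omega$,
$$
(L-r)(V_{r'}-V_r)=-(r-r')V_{r'}\leq-(r-r')\min_{\overline\Omega}g .
$$
Let $y\in\Sigma\cap\St(r')$ be close to $0$. By interior estimates, $\Delta(V_{r'}-g)$ is bounded near $0$ uniformly in $r'$. Propositions \ref{hopf} and \ref{basic}(i) then give, for $z\in\Omega$ near $0$,
$$
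(r-r')\dist(z,\partial\Omega)\leq C\big(V_{r'}(z)-g(z)\big)\leq C|z-y|^2 .
$$
Take $z=y+\omega e_d$, where $\omega$ is a large fixed multiple of $|y|^{1+\beta}$ (or $\omega\to0$ if $y=0$). Then $\dist(z,\partial\Omega)\geq\omega/4$, and we obtain
\begin{equation}\label{clean}
r-r'\leq C|y-x|^{1+\beta}.
\end{equation}
The constants may depend on $(x,r)$.

Fix $\eta>0$. Let $Z_1^j(r)$ be the set of those $x\in Z_1(r)$ for which $r-r'\leq\eta|y-x|$ whenever $R\leq r'\leq r$, $y\in\Sigma\cap\St(r')$ and $|y-x|\leq1/j$. By \eqref{clean}, $Z_1^j(r)$ increases to $Z_1(r)$ as $j\to\infty$.

Cover our part of $\Sigma$ by $C\ell^{1-d}$ balls of diameter $\ell\leq1/j$. The values of $r$ for which $Z_1^j(r)$ meets a given ball lie in an interval of length $\eta\ell$. Let $n_\ell(r)$ count the intervals containing $r$. Then $\int\ell^{d-2}n_\ell\,dr\leq C\eta$, and along a sequence $\ell\to0$
$$
\Ha^{d-2}(Z_1^j(r))\leq F_j(r):=C\liminf_\ell\ell^{d-2}n_\ell(r).
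$$
Hausdorff outer measure is continuous along increasing unions, so $\Ha^{d-2}(Z_1(r))\leq\liminf_jF_j(r)$. By Fatou's lemma, used twice, the right side has integral at most $C\eta$. As $\eta$ is arbitrary, $\Ha^{d-2}(Z_1(r))=0$ for almost every $r$.

\smallskip\noindent\emph{The set $Z_2$.}
Identify $\Sigma$ with a subset of $\R^{d-1}$ by the chart. At $x\in Z_2(r)$ the limit $P$ is positive in two opposite tangent directions. So there are an open circular double cone $A\subset\R^{d-1}$, taken from a fixed countable family, and an integer $j$ such that $(x+A)\cap B_{1/j}(x)\subset\Co(r)$.

Let $x\in Z_2(r)$ and $y\in Z_2(r')$ have the same pair $(A,j)$, with $|x-y|<1/j$ and, say, $r'\leq r$. Then $y\in\St(r)$, so $y-x\notin A$. A set with no differences in $A$ lies in a Lipschitz graph of dimension $d-2$. Hence $\bigcup_rZ_2(r)$ is covered by countably many sets of finite $\Ha^{d-2}$ measure.

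The Borel sets $Z_2(r)$ are pairwise disjoint. Indeed, suppose that $x$ belongs to them for $r'<r$. The two limits satisfy $P'\geq P$. But $\int_{B_1}P=\int_{B_1}Q=2\omega_d(k_1(x)+k_2(x))$ is strictly increasing in $r$ by \eqref{k}, a contradiction. So $\Ha^{d-2}(Z_2(r))>0$ for at most countably many $r$.
\end{proof}

We finish with the planar version of the problem in \cite{MS}. Let $d=2$, $D_1=\{x_2<0\}$ and $D_2=\{x_2>0\}$. Let $\mu_1,\mu_2$ be constant vectors, and let
$$
g(x)=(1+\xi\cdot x)^+,\qquad|\xi|=1,\qquad m_i=\xi\cdot\mu_i,\qquad0\leq m_1<m_2 .
$$
For $\xi=e_2$ this is the problem solved in \cite{MS}, which has no bubble if $m_2-m_1\leq1/2$ or if $r\geq m_2$. Any tilt of the reward changes the picture.

\begin{theorem}\label{plane}
Let $\xi_1>0$ and $r>2m_2(m_2-m_1)$. Then $\Gamma(r)$ meets the axis $\Sigma$ at exactly one point $x^*$, which is a logarithmic crossing with $e=-e_1$. If also $\xi_2>0$, then the intersection of $\Co(r)$ with the line $x^*+\R\xi$ has a bounded component.
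\end{theorem}
\begin{proof}
Put $\lambda_i^+=\sqrt{m_i^2+2r}-m_i$. We first check that
\begin{equation}\label{sand}
\{g\geq1/\lambda_2^+\}\subset\St(r)\subset\{g\geq1/\lambda_1^+\}.
\end{equation}
If $g(x)\geq1/\lambda_2^+$, then $y\mapsto g(x)\exp(\xi\cdot(y-x)/g(x))$ is an $r$-excessive majorant of $g$ which touches it at $x$. This gives the first inclusion. For the second, let $\ell=1+\xi\cdot x<1/\lambda_1^+$. The process $\xi\cdot X$ has unit variance and drift at least $m_1$. Stopping when $g(X)$ reaches $1/\lambda_1^+$ thus yields at least $\exp(\lambda_1^+\ell-1)/\lambda_1^+>\ell^+$.

By \eqref{sand}, $\Gamma(r)$ meets $\Sigma$. On $\St(r)$ we have
$$
k_1>k_2=rg-m_2\geq\tfrac12\Big(m_1+\sqrt{m_1^2+2r}\Big)-m_2>0,
$$
where the last inequality is the assumption on $r$. So every meeting point is proper.

The diffusion is invariant under translations along $\Sigma$, hence $V_r(x+te_1)\leq V_r(x)+\xi_1t$ for $t>0$. Thus $z=-\partial_1u\geq0$ in $G$. Differentiating the equation for $u$ in $x_1$ gives $(L-r)z=-r\xi_1$ in $\Co(r)\cap G$.

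Let $x^*$ be a meeting point, and define $Z_1(r),Z_2(r)$ as in the previous proof. If $x^*\in Z_1(r)$, Proposition \ref{hopf} shows that $z$ grows at least linearly along one of the two normals at $x^*$. But the limit of the rescalings does not depend on $x_1$, so $z(x)=o(|x-x^*|)$, a contradiction. If $x^*\in Z_2(r)$, then $\partial_1P$ is linear and non-positive, hence zero. Then $P$ vanishes on the axis, again a contradiction. So $x^*$ is a logarithmic crossing.

Since $\partial_1u\leq0$, the set $\St(r)\cap\Sigma$ is a half-line extending to the right. By \eqref{law}, the points $x^*+te$ lie in $\Co(r)$ for small $t>0$. So $x^*$ is the end point of the half-line, and $e=-e_1$.

Finally let $\xi_2>0$. By \eqref{law}, $x^*+t\xi\in\Co(r)$ for small $t>0$. This point lies in $\St(r)$ for $t=0$ and, by \eqref{sand}, for all large $t$. This gives the bounded component.
\end{proof}

\begin{remark}
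The bubble in Theorem \ref{plane} has a different origin from the one in \cite{MS}. There, the cost of waiting is negative just above the break. Here it is positive on both sides. The bubble appears because at a logarithmic crossing the boundary must turn until the continuation set lies on the side where waiting is cheaper.
\end{remark}

\end{document}
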